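\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\tv}[1]{\lVert #1\rVert_{\mathrm{TV}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Sharp Error Bounds for Recursive Nested Filtering\\ in Amortized Bayesian Experimental Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the worst-case error of the distribution targeted by the Inside--Out Nested Particle Filter (IO--NPF), for which the existing guarantee is consistency at a fixed horizon. We consider $T$ experiments, $M$ inner particles, a $d$-dimensional parameter, tempering $\eta\in(0,1)$ and smooth additive noise. In total variation, the inner particles contribute an error of order $T^{d/2}(T/M)^{1-\eta}$, and jittering contributes two further explicit terms. The bound needs no mixing condition and is uniform over priors and policies, so it also controls the loss of an optimized policy. Lower bounds match all three terms, up to constants and a remainder that is exponentially small in $T$.
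\end{abstract}

\section{Introduction}
Bayesian experimental design \citep[BED,][]{lindley} chooses the inputs of an experiment so that its outcome reveals as much as possible about an unknown parameter. When experiments are run in sequence, the cost of this choice can be \emph{amortized} by training a policy in advance \citep{foster}. For dynamical systems, \citet{iqbalA} cast the training problem as likelihood maximization in a Feynman--Kac model. \citet{iqbalB} proposed a recursive sampler for this model, the \emph{Inside--Out Nested Particle Filter} (IO--NPF). Each of its trajectories carries $M$ parameter particles, which are reweighted, resampled and jittered after every experiment.

For finite $M$, the IO--NPF targets a perturbation $\Gamma_T^M$ of the intended distribution $\Gamma_T$. Proposition~1 of \citet{iqbalB} states that expectations of bounded functions under $\Gamma_T^M$ converge to those under $\Gamma_T$ as $M\to\infty$, for a fixed policy and horizon $T$. It gives no rate, and its hypotheses exclude jittering kernels that have a density. The authors leave non-asymptotic bounds and guarantees on the learned policy for future work.

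To our knowledge, this gap has remained open. \citet{crisan18} obtain the rate $M^{-1/2}$ for nested filters along a fixed data sequence, with constants that depend on that sequence. Their time-uniform result \citep{crisan17} requires a posterior that forgets its prior uniformly, and the perturbation bounds of \citet{delmoralgerber} require a local minorization of the dynamics. Neither condition is available for a general static parameter. \citet{perez} use nested filters for online design and prove consistency of their estimator. Closer to our results, \citet{chopin} shows that asymptotic variances grow polynomially in time for static parameters, and \citet{domke} and \citet{daudel} study the bias of concave functions of importance sampling estimates. These analyses also fix the data. Here the error must be integrated over data generated by an arbitrary adaptive policy, under a law that favors unlikely outcomes. Our contributions are the following.
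\begin{enumerate}
\item We bound the total variation distance between $\Gamma_T^M$ and $\Gamma_T$, polynomially in $T$ and uniformly over priors, policies and jittering kernels of a given size. Gaussian jittering is included. A guarantee for the optimized policy follows.
\item We prove matching lower bounds. They give necessary and sufficient conditions on the number of particles and the amount of jittering for the worst-case error to vanish as $T\to\infty$.
\end{enumerate}

\section{Problem Setup}
We use the model of \citet{iqbalB}. The parameter $\theta$ has prior $p$ on a compact set $D_\theta\subset\mathbb{R}^d$. Put $z_0=x_0$ and $z_t=(x_t,\xi_{t-1})$. A policy $\pi_\phi(\dd\xi_{t-1}\mid z_{0:t-1})$ selects the design, and the outcome $x_t\in\mathbb{R}^{d_x}$ then has density
\[
f_t(\theta)\coloneqq f(x_t\mid x_{t-1},\xi_{t-1},\theta).
\]
We assume throughout that $\theta\mapsto f_t(\theta)$ is positive and bounded for each trajectory.

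Along a given trajectory, the inner filter draws $\theta_0^{1:M}$ independently from $p$. It obtains generation $t$ by multinomial resampling of $\theta_{t-1}^{1:M}$, with weights proportional to $f_t(\theta_{t-1}^m)$, followed by independent moves from a jittering kernel $\kappa=\kappa_M$ on $D_\theta$. The marginal likelihood and its running estimate are
\[
L\coloneqq\int\prod_{t=1}^Tf_t(\theta)\,p(\dd\theta),\qquad
\hat L_t\coloneqq\prod_{s=1}^t\frac1M\sum_{m=1}^Mf_s(\theta_{s-1}^m).
\]

\subsection{The Dual Inference Problem}
Fix $\eta\in(0,1)$ and set $\alpha\coloneqq1-\eta$. The potentials of the Feynman--Kac model are the predictive densities raised to the power $-\eta$. The IO--NPF replaces these densities by particle estimates, in both the dynamics and the potentials \citep[Appendix~A.1]{iqbalB}. Multiplying over time gives the exact target and the marginal target of the algorithm,
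\begin{equation}\label{eq:targets}
\Gamma_T=\frac{L^\alpha}{Z}\,\Pi,\qquad
\Gamma_T^M=\frac{\sE[\hat L_T^\alpha]}{Z^M}\,\Pi,\qquad
\Pi(\dd z_{0:T})\coloneqq p(\dd z_0)\prod_{t=1}^T\pi_\phi(\dd\xi_{t-1}\mid z_{0:t-1})\,\dd x_t .
\end{equation}
Here $\sE$ averages over the inner filter with the trajectory held fixed, and $Z=Z(\phi)$ and $Z^M=Z^M(\phi)$ are normalizing constants. The restriction $\eta<1$ is needed for $\Gamma_T$ to exist. Indeed, $\{x_T:L\le1\}$ has infinite Lebesgue measure, so $Z=\infty$ when $\eta\ge1$.

The intended objective is the risk-sensitive expected information gain $\mathcal I_\eta(\phi)\coloneqq\eta^{-1}\log Z(\phi)$ of \citet{iqbalA}. Score climbing with the IO--NPF works on $\mathcal I^M_\eta(\phi)\coloneqq\eta^{-1}\log Z^M(\phi)$ instead. Neither $\Gamma_T^M$ nor $\mathcal I_\eta^M$ depends on the number of outer particles or on the use of backward sampling.

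\section{Error Bounds for the IO--NPF}
We describe the jittering kernel by a step size $\sigma$ and by the probability $\epsilon$ of exceeding it.

\begin{assumption}\label{ass:jitter}
There are $\sigma\ge0$ and $\epsilon\in[0,1)$ such that $\kappa(\{\theta':|\theta'-\theta|>\sigma\}\mid\theta)\le\epsilon$ for all $\theta\in D_\theta$.
\end{assumption}

Assumption~1 of \citet{iqbalB} corresponds to $\sigma=0$ and $\epsilon=\mathcal O(M^{-1/2})$, as one sees by applying it to indicators of single points. Our second assumption is a smooth form of their static-noise setting.

\begin{assumption}\label{ass:noise}
We have $D_\theta\subset[0,1]^d$ and $f(x'\mid x,\xi,\theta)=\exp\{-V(x'-b(x,\xi,\theta))\}$, where $\nabla V$ is $1$-Lipschitz, $\int e^{-\alpha V}<\infty$, and $b(x,\xi,\cdot)$ is $\Lambda$-Lipschitz for all $(x,\xi)$.
\end{assumption}

After rescaling, this allows any nondegenerate Gaussian noise, and Student noise with enough degrees of freedom. It imposes no stability in $x$ and no identifiability of $\theta$.

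Write $\tv{\mu-\mu'}=\sup_E|\mu(E)-\mu'(E)|$. Let $\Err(T,M,\epsilon,\sigma)$ be the supremum of $\tv{\Gamma_T^M-\Gamma_T}$ over all models, priors, policies and kernels that satisfy Assumptions~\ref{ass:jitter} and~\ref{ass:noise} for given $d$, $\eta$ and $\Lambda>0$. Define
\begin{equation}\label{eq:rate}
\cE\coloneqq
\underbrace{T^{d/2}\Bigl(\frac TM\Bigr)^{1-\eta}}_{\cE_1}
+\underbrace{T\epsilon^{1-\eta}\min\{T^{d/2},M\epsilon\}^{\eta}}_{\cE_2}
+\underbrace{\sigma T^{3/2}\sqrt{\log T}}_{\cE_3}.
\end{equation}
Our main result is proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

\begin{theorem}[Worst-case error]\label{thm:main}
There are constants $c,C>0$, depending only on $(d,\eta,\Lambda)$, such that for all $T\ge2$, $M\ge1$, $\epsilon\in[0,1)$ and $\sigma\ge0$,
\[
c\min\{1,\cE\}-e^{-cT}\;\le\;\Err(T,M,\epsilon,\sigma)\;\le\;C\min\{1,\cE\}.
\]
\end{theorem}

The three terms have different origins. In $T$ experiments one can distinguish about $T^{d/2}$ regions of $D_\theta$. Resampling can eliminate a region once its posterior mass is below $T/M$, and tempering raises the lost mass to the power $1-\eta$. This gives $\cE_1$. The term $\cE_2$ comes from large moves of the kernel, which the target rewards as if they were information about $\theta$. The term $\cE_3$ comes from the accumulation of small moves.

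The main step of the proof is Lemma~\ref{lem:family}. It follows the descendants of one region until their weight falls below $T/M$, and it bounds their loss in terms of $Z^M$ itself. No error has to be propagated from one time step to the next, which is why no mixing is needed. The same estimates control the objective.

\begin{corollary}[Optimized policies]\label{cor:policy}
Under Assumptions~\ref{ass:jitter} and~\ref{ass:noise}, there are $c,C>0$, depending only on $(d,\eta,\Lambda)$, such that $\cE\le c$ implies
$\sup_\phi|\mathcal I^M_\eta(\phi)-\mathcal I_\eta(\phi)|\le C\cE$.
In particular, over any class of policies, a policy within $\varepsilon_{\mathrm{opt}}$ of the supremum of $\mathcal I_\eta^M$ is within $\varepsilon_{\mathrm{opt}}+2C\cE$ of the supremum of $\mathcal I_\eta$.
\end{corollary}

\subsection{Fixed Horizons}
Without Assumption~\ref{ass:noise}, a standard second-moment argument still gives a rate, although its constant may be exponential in $T$. Let $F\coloneqq\prod_{t=1}^T\sup_\theta f_t(\theta)$.

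\begin{proposition}[Fixed horizon]\label{prop:fixed}
Let Assumption~\ref{ass:jitter} hold with $\sigma=0$, and suppose that $\int F^\alpha\,\dd\Pi<\infty$. With $\Delta\coloneqq T(\epsilon+1/M)$,
\[
\tv{\Gamma_T^M-\Gamma_T}\le\frac2Z\min\Bigl\{\Delta^\alpha\int F^\alpha\,\dd\Pi,\ \Delta\int FL^{-\eta}\,\dd\Pi\Bigr\}.
\]
\end{proposition}

The integrability condition cannot simply be dropped. Appendix~\ref{app:fixed} contains the proof, together with a model that meets the conditions listed by \citet{iqbalB} and for which consistency fails when $\eta>1/2$.

Under Assumption~\ref{ass:noise} both integrals are finite (Appendix~\ref{app:upper}). For a fixed model and horizon, and $\sigma=0$, the error is therefore $\mathcal O(\epsilon+1/M)$. This is compatible with Theorem~\ref{thm:main}, whose lower bound is informative only while $\cE$ is not exponentially small in $T$.

\section{Choosing the Number of Particles}
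Let $M$, $\epsilon$ and $\sigma$ depend on $T\to\infty$. By Theorem~\ref{thm:main}, the worst-case error vanishes if and only if $\cE\to0$. We spell this out in three cases.

\emph{Light jittering.} Take $\sigma=0$, and either $\epsilon=0$, or $\epsilon=1/M$ and $d\ge2$. Then $\cE_2\le\cE_1$, and the error vanishes if and only if
\[
M/T^{1+d/(2(1-\eta))}\to\infty .
\]

\emph{Jittering at rate $M^{-1/2}$.} This is the largest order allowed by \citet{iqbalB}. With $\sigma=0$ we have $\cE_2=\min\{T^{1+\eta d/2}M^{-\alpha/2},\,TM^{\eta-1/2}\}$. For $\eta\ge1/2$ the condition becomes $M/T^{(2+\eta d)/(1-\eta)}\to\infty$. For instance, when $d=3$ and $\eta=1/2$, the threshold rises from $T^4$ to $T^7$.

\emph{Gaussian jittering.} Suppose that $D_\theta$ is convex, and that the kernel adds $\mathcal N(0,s^2I)$ noise and projects onto $D_\theta$. By Gaussian concentration, Assumption~\ref{ass:jitter} holds with $\epsilon=M^{-2}$ and $\sigma=s(\sqrt d+2\sqrt{\log M})$. For $M\ge T$, the error is then at most $C(\cE_1+sT^{3/2}\log M)$.

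\section{Outlook and future work}
A number of inner particles polynomial in the horizon suffices for the IO--NPF, simultaneously for all policies, and Theorem~\ref{thm:main} identifies the degree. The result is a worst-case one. Our lower bounds use discrete priors and unfavorable policies and kernels, so regular priors or centered jittering may admit better rates. We have not treated unbounded parameter sets, nor the choice $\eta=1$ made in the pendulum experiment of \citet{iqbalB}. Finally, we control the target and its objective but not the optimizer. A complete bound on the cost of training would also need mixing times for the conditional particle filter with backward sampling.

\appendix
\section{Details of the Inner Particle Filter}\label{app:inner}

\emph{Notation and setup.} For a parameter path $\vartheta=(\vartheta_0,\dots,\vartheta_{T-1})$, put $\ell_{s,t}(\vartheta)\coloneqq\prod_{u=s+1}^tf_u(\vartheta_{u-1})$. We identify a point of $D_\theta$ with the constant path. We write $\sE_t$ for expectation given the whole trajectory $z_{0:T}$ and generations $0,\dots,t-1$ of the filter, so that $\sE_0=\sE$.

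Let $\kappa_0(\cdot\mid\theta)$ be $\kappa(\cdot\mid\theta)$ conditioned on moving a distance at most $\sigma$. By Assumption~\ref{ass:jitter}, $\kappa=(1-\epsilon)\kappa_0+\epsilon\kappa_1$ for some Markov kernel $\kappa_1$. We realize each move by tossing an independent coin, and call it a \emph{jump} when $\kappa_1$ is used. The \emph{line} $\omega_t^m$ of particle $m$ in generation $t$ is the record of its ancestral values and coins. We let $\kappa$ act on lines by extending them one step.

\subsection{Martingale decomposition}
The following is the classical decomposition of the unnormalized particle measure \citep[Chapter~7]{delmoral}. Under $\sE_t$, the lines $\omega_t^{1:M}$ are independent with a common law $\Phi_t$. By the definition of the algorithm, the measure $\nu_t\coloneqq\hat L_t\Phi_t$ satisfies
\begin{equation}\label{eq:step}
\nu_{t+1}(h)=\frac{\hat L_t}M\sum_{m=1}^M(f_{t+1}\,\kappa h)(\omega_t^m),\qquad
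\sE_t\,\nu_{t+1}(h)=\nu_t(f_{t+1}\,\kappa h).
\end{equation}
Let $\varphi$ be the indicator of a set of lines of generation $T-1$. The \emph{contribution} of this set to $\hat L_T$ is
\[
U_T\coloneqq\frac{\hat L_{T-1}}M\sum_{m=1}^M(f_T\,\varphi)(\omega_{T-1}^m).
\]
For $t<T$, let $\beta_t(\omega)$ be the mean of $\ell_{t,T}\,\varphi$ when a line $\omega$ of generation $t$ is continued by $\kappa$, and put $U_t\coloneqq\nu_t(\beta_t)$. Since $\beta_{T-1}=f_T\varphi$ and $\beta_t=f_{t+1}\,\kappa\beta_{t+1}$, we get $U_{t+1}=\hat L_tM^{-1}\sum_m\beta_t(\omega_t^m)$ for all $t<T$. Hence
\begin{equation}\label{eq:mart}
\sE_tU_{t+1}=U_t,\qquad
\sE_t(U_{t+1}-U_t)^2\le\frac{\hat L_t^2\,\Phi_t(\beta_t^2)}M\le\frac{\hat L_t\,U_t\sup\beta_t}{M}.
\end{equation}

\subsection{Elementary inequalities}
We use the concavity and subadditivity of $y\mapsto y^\alpha$ without comment. Convexity gives $y^{-\eta}\ge1-\eta(y-1)$. Multiplying by $y$ yields
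\begin{equation}\label{eq:taylor}
y^\alpha\ge1+\alpha(y-1)-(y-1)^2,\qquad y\ge0 .
\end{equation}
For random variables $0\le X\le Y$ with $0<\EE[XY]<\infty$, Jensen's inequality under the law weighted by $X$ gives
\begin{equation}\label{eq:sizebias}
\EE[XY^{-\eta}]\ge(\EE X)^{1+\eta}\,(\EE[XY])^{-\eta},
\end{equation}
where $XY^{-\eta}$ is read as zero when $X=0$.

For finite nonzero measures $\mu,\mu'$ with total masses $|\mu|,|\mu'|$, put $\mathsf d(\mu,\mu')\coloneqq\lVert\mu-\mu'\rVert_1/\max\{|\mu|,|\mu'|\}$. The triangle inequality gives
\begin{equation}\label{eq:normalize}
\Bigl\lVert\frac\mu{|\mu|}-\frac{\mu'}{|\mu'|}\Bigr\rVert_{\mathrm{TV}}\le\mathsf d(\mu,\mu'),\qquad
\Bigl|\log\frac{|\mu|}{|\mu'|}\Bigr|\le2\,\mathsf d(\mu,\mu')\ \text{ if }\ \mathsf d(\mu,\mu')\le\tfrac12 .
\end{equation}
We write $\gamma\coloneqq Z\,\Gamma_T$ and $\gamma^M\coloneqq Z^M\Gamma_T^M$ for the unnormalized targets.

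\section{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}
\begin{proof}
Take $\varphi=1$, so that $U_T=\hat L_T\le F$. Both $U_0$ and $L$ are means of quantities in $[0,F]$, and these quantities agree when there is no jump. Thus $|U_0-L|\le T\epsilon F$. Since $\hat L_t\sup\beta_t\le F$, \eqref{eq:mart} gives
\[
\sE\hat L_T^2\le U_0(U_0+TF/M)\le U_0(L+y),\qquad y\coloneqq\Delta F .
\]
Applying \eqref{eq:sizebias} with $X=Y=\hat L_T$, we obtain
\[
\sE\hat L_T^\alpha\ge U_0(L+y)^{-\eta}\ge(L-y)(L+y)^{-\eta}\ge L^\alpha-2y(L+y)^{-\eta}.
\]
In the other direction, $\sE\hat L_T^\alpha\le(L+y)^\alpha\le L^\alpha+y(L+y)^{-\eta}$. Therefore
\[
|\sE\hat L_T^\alpha-L^\alpha|\le2\min\{y^\alpha,\,yL^{-\eta}\}.
\]
Integrate against $\Pi$ and use \eqref{eq:normalize}.
\end{proof}

\begin{remark}
Positivity and boundedness of $f$ do not by themselves imply consistency. Let $\eta>1/2$, $T=2$ and $D_\theta=[0,1]$, with the prior uniform on $[1/2,1]$. Let $x_t\sim\mathcal N(b(\theta),1)$, where $b(\theta)=1/\theta$ and $b(0)=0$. With probability $M^{-1/2}$ the kernel moves to a uniform point of $\{1/j:M\le j<M+M^2\}$, and otherwise it does not move.

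With probability tending to one, and independently of $x_1$ and generation $0$, generation $1$ contains at least $\sqrt M/2$ distinct such points. On this event, integration over unit intervals centered at their means gives
\[
\int\Bigl(\frac1M\sum_mf_2(\theta_1^m)\Bigr)^\alpha\dd x_2\ge cM^{1/2-\alpha}
\]
for some $c>0$. The same integral over $|x_2|\le1$ is always at most $2$. Hence $\Gamma_2^M(|x_2|\le1)\to0$, whereas $\Gamma_2(|x_2|\le1)>0$.
\end{remark}

\section{Proof of the Upper Bound in Theorem~\ref{thm:main}}\label{app:upper}

\emph{Notation and setup.} From now on, Assumptions~\ref{ass:jitter} and~\ref{ass:noise} hold and $\delta\coloneqq T/M$. The letters $c,C$ denote positive constants that depend only on $(d,\eta,\Lambda)$ and may change from line to line. The upper bound is trivial if $\cE_3>1/2$. We therefore assume that $\cE_3\le1/2$, which implies $\sigma\le T^{-3/2}$.

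Let $P_\vartheta$ be the law of $z_{0:T}$ under the given policy when the parameter follows $\vartheta$ and the noise has density proportional to $e^{-\alpha V}$. Fix $\theta_\circ\in D_\theta$ and put $P\coloneqq P_{\theta_\circ}$. We replace $f_t(\theta)$ by $f_t(\theta)/f_t(\theta_\circ)$ and $\Pi$ by $P$. This leaves the inner filter and both targets in \eqref{eq:targets} unchanged, and it divides both $Z$ and $Z^M$ by $(\int e^{-\alpha V})^T$. After this replacement,
\[
\dd P_\vartheta=\ell_{0,T}(\vartheta)^\alpha\,\dd P,\qquad Z=\EE L^\alpha\ge1,\qquad Z^M=\EE\hat L_T^\alpha,
\]
where $\EE$ averages over $z_{0:T}\sim P$ and over the filter.

Given $z_{0:t}$, generations $0,\dots,t$ are independent of $z_{t+1:T}$. Let $\mathcal G_t$ be generated by $z_{0:t}$ and generations $0,\dots,t-1$. Both $\hat L_t$ and $\Phi_t$ are $\mathcal G_t$-measurable. Since $\EE[f_{t+1}(\theta)^\alpha\mid z_{0:t}]=1$ for every $\theta$, the conditional mean of $(\hat L_{t+1}/\hat L_t)^\alpha$ given $\mathcal G_t$ lies in $[1,M^\eta]$. Thus $\hat L_t^\alpha$ is a submartingale, and
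\begin{equation}\label{eq:submart}
1\le\EE\hat L_\tau^\alpha\le Z^M<\infty\qquad\text{for every $(\mathcal G_t)$-stopping time }\tau\le T .
\end{equation}

\subsection{Localizing the likelihood}
Let $w$ have density proportional to $e^{-\alpha V}$. Smoothness of $V$ gives
\begin{equation}\label{eq:smooth}
|V(w)-V(w-g)-\langle\nabla V(w),g\rangle|\le|g|^2/2 .
\end{equation}
Since $\exp\{\alpha V(w)-\alpha V(w-g)\}$ has mean one, it follows that
\begin{equation}\label{eq:score}
\EE\exp\langle\nabla V(w),y\rangle\le\exp\{|y|^2/(2\alpha)\},\qquad y\in\mathbb R^{d_x}.
\end{equation}
This sub-Gaussian property of the score is known; see \citet{negrea}. Under $P$, with noise variables $w_t$, \eqref{eq:smooth} gives $\sup_\theta|\log f_t(\theta)|\le C(1+|\nabla V(w_t)|)$. By \eqref{eq:score}, both integrals in Proposition~\ref{prop:fixed} are therefore finite.

Equip paths with the metric $\rho(\vartheta,\vartheta')\coloneqq\sqrt T\max_u|\vartheta_u-\vartheta'_u|$. Fix a path $a$ and a time $t$, and work under $P_a$ given $z_{0:t}$, with noise variables $w_u$. Put
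\[
X(\vartheta)\coloneqq\sum_{u=t+1}^T\bigl\langle\nabla V(w_u),\,b(x_{u-1},\xi_{u-1},\vartheta_{u-1})-b(x_{u-1},\xi_{u-1},a_{u-1})\bigr\rangle .
\]
Each $w_u$ is independent of $(z_{0:u-1},\xi_{u-1})$. Hence \eqref{eq:smooth}, \eqref{eq:score} and successive conditioning give, for all real $y$,
\begin{equation}\label{eq:expansion}
\Bigl|\log\frac{\ell_{t,T}(\vartheta)}{\ell_{t,T}(a)}-X(\vartheta)\Bigr|\le\frac{\Lambda^2\rho(\vartheta,a)^2}2,\qquad
\EE_a\bigl[e^{y(X(\vartheta)-X(\vartheta'))}\bigm|z_{0:t}\bigr]\le e^{y^2\Lambda^2\rho(\vartheta,\vartheta')^2/(2\alpha)} .
\end{equation}

Partition $[0,1]^d$ into $K\coloneqq\lceil\sqrt T\rceil^d$ equal cubes. We call their nonempty intersections with $D_\theta$ \emph{cells}. The \emph{tube} of a cell $A$ is the set of paths in $D_\theta$ that start in $A$ and whose steps have length at most $T^{-3/2}$. Let $S_t^A$ and $I_t^A$ be the supremum and infimum of $\ell_{t,T}$ over this tube.

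\begin{lemma}\label{lem:tube}
There is $B=B(d,\eta,\Lambda)\ge1$ such that, for every cell $A$ and every $t<T$,
\[
\EE[(S_t^A)^\alpha\mid z_{0:t}]\le\EE[S_t^A(I_t^A)^{-\eta}\mid z_{0:t}]\le B .
\]
\end{lemma}
\begin{proof}
The first inequality holds because $I_t^A\le S_t^A$. For the second, fix a path $a$ in the tube. The tube has $\rho$-diameter at most $\sqrt d+2$, so \eqref{eq:expansion} gives
\[
S_t^A(I_t^A)^{-\eta}\le C\,\ell_{t,T}(a)^\alpha\exp\{2\sup|X|\},
\]
where the supremum is over the tube. It remains to bound $\EE_a[\exp\{2\sup|X|\}\mid z_{0:t}]$.

Interpolating the values $u/T\mapsto\sqrt T(\vartheta_u-a_0)$ linearly embeds the tube isometrically, for the supremum norm, in a uniformly bounded set of $1$-Lipschitz functions on $[0,1]$. Its covering numbers thus satisfy $\log\mathcal N(r)\le C/r$ \citep[Theorem~2.7.1, applied to each coordinate]{vdvw}.

Dudley's tail bound \citep[Theorem~8.1.6]{vershynin} states the following. If the increments of $X$ have sub-Gaussian norm at most $C\rho$, then for each $y\ge0$, with probability at least $1-2e^{-y^2}$,
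\[
\sup_{\vartheta,\vartheta'}|X(\vartheta)-X(\vartheta')|\le C\Bigl(\int_0^{\mathrm{diam}}\sqrt{\log\mathcal N(r)}\,\dd r+y\,\mathrm{diam}\Bigr).
\]
The hypothesis holds by \eqref{eq:expansion}, and $X(a)=0$. Hence $\sup|X|\le C(1+y)$ with that probability, which bounds the required exponential moment.
\end{proof}

\subsection{Resampling and jumps}
\begin{lemma}[Loss from resampling]\label{lem:family}
Let $s<T$, and let $A'$ be a measurable subset of a cell $A$. Let $(U_t)$ be the martingale in \eqref{eq:mart} for the set of lines that are in $A'$ at time $s$ and do not jump after time $s$. Then
\[
U_s^\alpha-\sE_sU_T^\alpha\ge0\qquad\text{and}\qquad\EE[U_s^\alpha-U_T^\alpha]\le2B\delta^\alpha Z^M .
\]
\end{lemma}
\begin{proof}
The first claim is Jensen's inequality. For $s\le t<T$, let $\mathcal A_t$ be the set of lines of generation $t$ that were in $A'$ at time $s$ and have not jumped since. Put $r_t\coloneqq\Phi_t(\mathcal A_t)$ and $q_t\coloneqq(1-\epsilon)^{T-1-t}$. From time $s$ onward, a jump-free continuation of such a line agrees with a path in the tube of $A$. Dropping the superscript $A$, we therefore have $q_tI_t\mathbf 1_{\mathcal A_t}\le\beta_t\le q_tS_t\mathbf 1_{\mathcal A_t}$, and so
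\begin{equation}\label{eq:sandwich}
q_t\hat L_tr_tI_t\le U_t\le q_t\hat L_tr_tS_t .
\end{equation}
Let $\tau$ be the first $t\in\{s,\dots,T-1\}$ with $r_t<\delta$, and let $\tau=T$ if there is none. This is a $(\mathcal G_t)$-stopping time, and
\begin{equation}\label{eq:telescope}
U_s^\alpha-U_T^\alpha\le\sum_{t=s}^{T-1}\mathbf 1_{\{t<\tau\}}(U_t^\alpha-U_{t+1}^\alpha)+\mathbf 1_{\{\tau<T\}}U_\tau^\alpha .
\end{equation}
On $\{t<\tau\}$ we have $r_t\ge\delta$. Apply \eqref{eq:taylor} to $U_{t+1}/U_t$, and then use \eqref{eq:mart}, \eqref{eq:sandwich} and $1/M=\delta/T$:
\[
\sE_t[U_t^\alpha-U_{t+1}^\alpha]
\le U_t^{\alpha-2}\,\sE_t(U_{t+1}-U_t)^2
\le\frac{q_t\hat L_tS_t}{M\,U_t^{\eta}}
\le\frac{\delta^\alpha}T\,\hat L_t^\alpha\,S_tI_t^{-\eta}.
\]
By Lemma~\ref{lem:tube} and \eqref{eq:submart}, the sum in \eqref{eq:telescope} has mean at most $B\delta^\alpha Z^M$.

On $\{\tau=t\}$ with $t<T$, \eqref{eq:sandwich} gives $U_t^\alpha\le\delta^\alpha\hat L_t^\alpha S_t^\alpha$. Conditioning on $\mathcal G_t$ and summing over $t$, we find that the last term of \eqref{eq:telescope} has mean at most $B\delta^\alpha\,\EE\hat L_\tau^\alpha\le B\delta^\alpha Z^M$.
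\end{proof}

Write $\hat L_T=\hat L^0+\hat L^1$, where $\hat L^0$ is the contribution of the lines that never jump. Put
\[
J\coloneqq BT\epsilon^\alpha\min\{K,M\epsilon\}^\eta .
\]
Note that $J\ge T\epsilon$ and $\cE_2\le J\le C\cE_2$.

\begin{lemma}[Gain from jumps]\label{lem:jump}
We have $\EE(\hat L^1)^\alpha\le JZ^M$.
\end{lemma}
\begin{proof}
For $1\le s<T$, let $\hat L^{1,s}$ be the contribution of the lines whose last jump is at time $s$. Let $n_A$ count the particles of generation $s$ that jump at time $s$ and land in the cell $A$. Their total $n_*$ is binomial with parameters $(M,\epsilon)$ and is independent of $\mathcal G_s$. The martingale decomposition gives
\[
\sE_{s+1}\hat L^{1,s}\le\hat L_s\sum_A\frac{n_A}M\,S_s^A .
\]
We also have $\sum_An_A^\alpha\le\min\{K^\eta n_*^\alpha,n_*\}$, by H\"older's inequality and because the $n_A$ are integers. Lemma~\ref{lem:tube} and \eqref{eq:submart} now yield
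\[
\EE(\hat L^{1,s})^\alpha\le BM^{-\alpha}\,\EE\Bigl[\hat L_s^\alpha\sum_An_A^\alpha\Bigr]
\le BZ^MM^{-\alpha}\min\{K^\eta(M\epsilon)^\alpha,M\epsilon\}=\frac{JZ^M}T .
\]
Summing over $s$ completes the proof.
\end{proof}

Let $\tilde L$ be the mean of $\ell_{0,T}(\vartheta)$ when $\vartheta$ is a $\kappa_0$-chain started from $p$. Put $\tilde\gamma\coloneqq\tilde L^\alpha P$, and let $\tilde\Gamma$ be its normalization. By Lemma~\ref{lem:tube}, both $\gamma$ and $\tilde\gamma$ have mass at most $BK$.

\begin{proposition}\label{prop:particles}
We have $\mathsf d(\gamma^M,\tilde\gamma)\le2BK\delta^\alpha+2J$.
\end{proposition}
\begin{proof}
Let $(U_t^A)$ be the martingale of Lemma~\ref{lem:family} with $s=0$ and $A'=A$, omitting cells of prior mass zero. Then $\hat L^0=\sum_AU_T^A$ and
\[
L^0\coloneqq\sE\hat L^0=\sum_AU_0^A=(1-\epsilon)^{T-1}\tilde L .
\]
Concavity, applied with the weights $U_0^A/L^0$, gives
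\[
0\le(L^0)^\alpha-\sE(\hat L^0)^\alpha
\le\sum_A\frac{U_0^A}{(L^0)^\eta}\Bigl\{1-\sE\bigl(U_T^A/U_0^A\bigr)^\alpha\Bigr\}
\le\sum_A\bigl\{(U_0^A)^\alpha-\sE(U_T^A)^\alpha\bigr\}.
\]
The last step uses $L^0\ge U_0^A$ and the fact that each expression in braces is nonnegative. Next,
\[
|\sE\hat L_T^\alpha-\tilde L^\alpha|\le\sE(\hat L^1)^\alpha+\bigl\{(L^0)^\alpha-\sE(\hat L^0)^\alpha\bigr\}+T\epsilon\,\tilde L^\alpha .
\]
Integrating and applying Lemmas~\ref{lem:family} and~\ref{lem:jump}, we get
\[
\lVert\gamma^M-\tilde\gamma\rVert_1\le(J+2BK\delta^\alpha)Z^M+T\epsilon\,|\tilde\gamma| .
\]
Divide by $\max\{Z^M,|\tilde\gamma|\}$ and use $T\epsilon\le J$.
\end{proof}

\subsection{Small moves}
\begin{proposition}\label{prop:drift}
We have $\mathsf d(\tilde\gamma,\gamma)\le C\cE_3$.
\end{proposition}
\begin{proof}
Under a probability measure $Q$, draw $\vartheta$ from the $\kappa_0$-chain started from $p$. Then draw $z_{0:T}$ from $P_{\vartheta_0}$, the law for the constant path $\vartheta_0$. Put
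\[
W\coloneqq\ell_{0,T}(\vartheta_0)/L,\qquad\Psi\coloneqq\log\{\ell_{0,T}(\vartheta)/\ell_{0,T}(\vartheta_0)\}.
\]
Since $|y^\alpha-1|\le|y-1|$,
\[
\lVert\tilde\gamma-\gamma\rVert_1\le\EE\bigl[L^{-\eta}|\tilde L-L|\bigr]\le\EE_Q\bigl[W^\eta|e^\Psi-1|\bigr].
\]
Moreover, $\EE_QW^\eta=Z$ and $\EE_QW\le\EE\sup_\theta\ell_{0,T}(\theta)^\alpha\le BK$.

Let $s\coloneqq1/(2\log T)\in(0,1)$ and $q\coloneqq1/(\alpha s)$. Write $W^\eta=W^{\eta(1-s)}W^{\eta s}$, and apply H\"older's inequality with exponents $1/(1-s)$, $1/(\eta s)$ and $q$. As $Z\ge1$ and $K^s\le C$, this gives
\[
\lVert\tilde\gamma-\gamma\rVert_1\le Z^{1-s}(BK)^{\eta s}\,\lVert e^\Psi-1\rVert_{L^q(Q)}\le CZ\,\lVert e^\Psi-1\rVert_{L^q(Q)} .
\]
Put $v\coloneqq\sigma T^{3/2}\le1$, so that $\rho(\vartheta,\vartheta_0)\le v$. Applying \eqref{eq:expansion} conditionally on $\vartheta$ yields
\[
\lVert\Psi\rVert_{L^{2q}(Q)}\le Cv\sqrt q,\qquad\lVert e^{|\Psi|}\rVert_{L^{2q}(Q)}\le Ce^{Cqv^2}.
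\]
Here $v\sqrt q=\sqrt{2/\alpha}\,\cE_3\le C$. The inequality $|e^\Psi-1|\le|\Psi|e^{|\Psi|}$ and Cauchy--Schwarz complete the proof.
\end{proof}

Propositions~\ref{prop:particles} and~\ref{prop:drift} show that $\mathsf d(\gamma^M,\tilde\gamma)+\mathsf d(\tilde\gamma,\gamma)\le C\cE$ for every policy. Applied to both pairs, the first inequality in \eqref{eq:normalize} gives the upper bound in Theorem~\ref{thm:main}, and the second gives Corollary~\ref{cor:policy}.

\section{Proof of the Lower Bound in Theorem~\ref{thm:main}}\label{app:lower}

\emph{Notation and setup.} We may assume that $T\ge T_0(d,\eta,\Lambda)$, since for smaller $T$ the claim is trivial once $c\le e^{-cT_0}$. Take $D_\theta=[0,1]^d$, $\theta_\circ=0$ and standard Gaussian noise in $\mathbb R^d$. Under $P_\vartheta$, the noise is then $\mathcal N(0,I/\alpha)$.

Let $\cH$ be a maximal cubic grid in $[1/2,3/4]^d$ with spacing $C_0/\sqrt T$, where $C_0\ge2$ is fixed below. For $T_0$ large, the spacing is at most $1/2$, and $k\coloneqq|\cH|$ satisfies $cT^{d/2}\le k\le CT^{d/2}$. There are four designs, with mean functions
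\[
b_{\mathrm{wait}}=0,\quad b_{\mathrm{read}}=\Lambda\theta,\quad
b_{\mathrm{detect}}=\Lambda\min\{\theta_1,\tfrac12\}\,e_1,\quad
b_{\mathrm{offset}}=\Lambda\operatorname{dist}(\theta,\cH\cup\{0\})\,e_1 .
\]
Here $\theta_1$ is the first coordinate of $\theta$ and $e_1$ is the first basis vector. Assumption~\ref{ass:noise} holds.

Our policies use one design for the first $n\coloneqq\lfloor T/2\rfloor$ experiments and another for the remaining ones. When the second design is \emph{read}, let $\bar x$ be the average of $x_{n+1},\dots,x_T$ divided by $\Lambda$, and set
\[
E_a\coloneqq\{|\bar x-a|<C_0/(2\sqrt T)\}\quad(a\in\cH),\qquad E\coloneqq\{\bar x_1>1/4\}.
\]
The $E_a$ are disjoint subsets of $E$. By Chebyshev's inequality with $C_0$ large enough, and by the Gaussian tail bound,
\begin{equation}\label{eq:tests}
P_a(E_a\mid z_{0:n})\ge\tfrac12,\qquad P(E\mid z_{0:n})\le e^{-cT}.
\end{equation}
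We abbreviate $\Err(T,M,\epsilon,\sigma)$ to $\Err$. It is nondecreasing in $\epsilon$ and $\sigma$, so we can treat the three terms of \eqref{eq:rate} separately.

\subsection{Resampling}
\begin{proposition}\label{prop:low1}
We have $\Err\ge c\min\{1,\cE_1\}-e^{-cT}$.
\end{proposition}
\begin{proof}
Use no jittering, and the policy that first \emph{waits} and then \emph{reads}. Put $\psi\coloneqq\psi_0\min\{1,\delta\}$, where $(10\psi_0)^\eta=1/8$, and put $k'\coloneqq\min\{k,\lfloor\psi^{-\alpha}\rfloor\}$. Then
\[
c\min\{1,\cE_1\}\le k'\psi^\alpha\le1 .
\]
The prior gives mass $\psi$ to each of $k'$ points of $\cH$ and the remaining mass to $0$. We have $Z\le1+k'\psi^\alpha\le2$, and $\gamma(E)\ge k'\psi^\alpha/2$ by \eqref{eq:tests}. Hence $\Gamma_T(E)\ge k'\psi^\alpha/4$.

The first $n$ resampling steps have equal weights. We use the usual count of ancestors in a neutral population \citep[compare][]{jacob}. A set of $j\le M$ distinct particles has, on average,
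\[
M\{1-(1-1/M)^j\}\le j-\frac1M\binom j2+\frac1{M^2}\binom j3\le j-\frac{(j-1)^2}{3M}
\]
distinct parents. Let $1+y_i$ be the mean number of ancestors of generation $n$ in generation $n-i$. Jensen's inequality gives $y_{i+1}\le y_i-y_i^2/(3M)$. Thus $1/y_{i+1}\ge1/y_i+1/(3M)$ whenever $y_{i+1}>0$, and so $y_n\le3M/n\le9/\delta$.

Let $X_a$ be the fraction of generation $n$ located at one of the $k'$ atoms $a$. The genealogy is independent of the initial values. Hence $\EE X_a=\psi$, and $X_a>0$ with probability at most $\psi(1+9/\delta)\le10\psi_0$. H\"older's inequality gives $\EE X_a^\alpha\le\psi^\alpha(10\psi_0)^\eta=\psi^\alpha/8$.

Finally, $\sE_{n+1}\hat L_T\le1+\sum_aX_a\ell_{n,T}(a)$ and $Z^M\ge1$. Therefore
\[
\Gamma_T^M(E)\le P(E)+\sum_a\EE X_a^\alpha\le e^{-cT}+k'\psi^\alpha/8 .
\]
Comparing this with the lower bound on $\Gamma_T(E)$ proves the claim.
\end{proof}

\subsection{Jumps}
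\begin{proposition}\label{prop:low2}
If $\cE_1\le1$, then $\Err\ge c\min\{1,\cE_2\}-C\cE_1-e^{-cT}$.
\end{proposition}
\begin{proof}
We may assume that $\epsilon>0$. If $J>1/2$, we decrease $\epsilon$ until $J=1/2$, which leaves $\cE_2\ge c$. We may thus also assume that $T\epsilon\le J\le1/2$.

The prior is the point mass at $0$, so $\Gamma_T=P$. A particle at $0$ that jumps moves to a uniform point of $\cH$, and no other particle moves. The policy first \emph{detects} and then \emph{reads}. Since $f_t(0)=1$, we have $\EE(\hat L^0)^\alpha\le1$. Lemma~\ref{lem:jump} gives $Z^M\le\EE(\hat L^0)^\alpha+Z^M/2$. Together with $Z^M\ge1$, this yields
\begin{equation}\label{eq:masses}
Z^M\le2,\qquad\EE(\hat L^0)^\alpha\ge\tfrac12 .
\end{equation}
Let $Y_t(\cdot)$ be the marginal of $\nu_t$ on the current value of the line, so that $\hat L_t=Y_t(0)+Y_t(\cH)$.

\emph{Step 1: the second stage.} Apply Lemma~\ref{lem:family} with $s=n$ and $A'=\{a\}$, where $a\in\cH$. Here $U_n=(1-\epsilon)^{T-1-n}Y_n(a)\ell_{n,T}(a)$ and $U_T\le\hat L_T$. Since $U_n^\alpha-\sE_nU_T^\alpha$ is nonnegative, its mean on $E_a$ is at most $4B\delta^\alpha$. Using \eqref{eq:tests} and $(1-\epsilon)^T\ge1/2$, and summing over the disjoint events $E_a$, we obtain
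\begin{equation}\label{eq:stage2}
\gamma^M(E)\ge\frac14\sum_{a\in\cH}\EE Y_n(a)^\alpha-4Bk\delta^\alpha .
\end{equation}
It remains to bound $\EE Y_n(a)^\alpha$ from below for a fixed $a$.

\emph{Step 2: first moments.} For $t\le n$, the function $f_t$ takes a single value $\lambda_t$ on $\cH$. Under $P$ the $\lambda_t$ are independent and identically distributed, with $\EE\lambda_t^\alpha=1$ and $r\coloneqq\EE\lambda_t^{\alpha/2}=e^{-\alpha\Lambda^2/32}<1$. Put $\lambda_{s,t}\coloneqq\prod_{u=s+1}^t\lambda_u$. For $s\le t\le n$, iterating \eqref{eq:step} gives
\begin{equation}\label{eq:first}
\sE_sY_t(0)\le Y_s(0),\qquad
\sE_sY_t(a)\le\lambda_{s,t}Y_s(a)+\frac\epsilon k\,Y_s(0)\sum_{u=s+1}^t\lambda_{u,t}.
\end{equation}
For $1\le s\le n$, let $H_s\coloneqq Y_s(\cH)+kY_s(a)$ and $G_s\coloneqq\{H_s\le C_1\epsilon Y_s(0)\}\in\mathcal G_s$. Outside $G_s$ we have $Y_s(0)^\alpha\le\{Y_s(0)H_s/(C_1\epsilon)\}^{\alpha/2}$. The map $(x,y)\mapsto(xy)^{\alpha/2}$ is concave, so \eqref{eq:first}, started at time $0$, gives
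\[
\EE[Y_s(0)^\alpha;G_s^c]\le\EE\Bigl(\frac2{C_1}\sum_{u=1}^s\lambda_{u,s}\Bigr)^{\alpha/2}\le\frac{(2/C_1)^{\alpha/2}}{1-r}\le\frac14
\]
for a large enough constant $C_1\ge1$. Also $\sE_s\hat L^0\le Y_s(0)$, so $\EE Y_s(0)^\alpha\ge1/2$ by \eqref{eq:masses}. Consequently,
\begin{equation}\label{eq:good}
\EE[Y_s(0)^\alpha;G_s]\ge\tfrac14 .
\end{equation}
Put $\Sigma_s\coloneqq\sum_{u=s}^n\lambda_{s,u}^{-1}\ge1$. On $G_s$, for $s\le t\le n$, \eqref{eq:first} implies
\begin{equation}\label{eq:ongood}
\sE_sY_t(a)\le C_1\frac\epsilon k\,\lambda_{s,t}\Sigma_sY_s(0),\qquad
\sE_s\hat L_t\le(1+C_1\epsilon\lambda_{s,t}\Sigma_s)\,Y_s(0).
\end{equation}

\emph{Step 3: second moments.} Work on $G_s\cap\{Y_s(0)>0\}$. Let $\chi$ indicate that a line moved from $0$ to $a$ at time $s$, and put $R_t\coloneqq\nu_t(\chi)/\lambda_{s,t}$ for $s\le t\le n$. By \eqref{eq:step}, $(R_t)$ is a martingale for fixed data, with
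\[
R_s=\frac{\epsilon\,Y_s(0)}{k(1-\epsilon)},\qquad
\sE_t(R_{t+1}-R_t)^2=\frac{R_t\,\nu_t(1-\chi)}{M\lambda_{s,t}} .
\]
Suppose that $h\ge0$ and $h\chi=0$. The diagonal terms in the double sum for $R_{t+1}\nu_{t+1}(h)$ then vanish, and so
\[
\sE_t[R_{t+1}\nu_{t+1}(h)]=(1-1/M)\,R_t\,\nu_t(f_{t+1}\,\kappa h).
\]
The function $f_{t+1}\,\kappa h$ again vanishes where $\chi=1$. Induction gives
\begin{equation}\label{eq:negative}
\sE_s[R_t\nu_t(h)]\le R_s\,\sE_s\nu_t(h).
\end{equation}
Taking $h=1-\chi$ and using \eqref{eq:ongood}, we find
\[
\sE_sR_n^2\le R_s^2+\frac{R_s}M\sum_{t=s}^{n-1}\frac{\sE_s\hat L_t}{\lambda_{s,t}}
\le R_sY_s(0)\,\Sigma_s\Bigl(\frac{2\epsilon}k+\frac1M+C_1\epsilon\delta\Bigr).
\]
The hypothesis $\cE_1\le1$ implies $\delta\le\delta^\alpha\le C/k$, so $\epsilon\delta\le C\epsilon/k$.

Write $Y\coloneqq Y_n(a)$, and let $Y^{(s)}\coloneqq\lambda_{s,n}R_n$ be the part of $Y$ that arrived at time $s$. The remainder $Y-Y^{(s)}$ has the form $\nu_n(h)$ with $h\chi=0$. Applying \eqref{eq:negative} and \eqref{eq:ongood} to it yields
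\[
\sE_s[Y^{(s)}Y]\le\lambda_{s,n}^2\,\sE_sR_n^2+\lambda_{s,n}R_s\,\sE_sY
\le C\lambda_{s,n}^2R_sY_s(0)\,\Sigma_s\Bigl(\frac\epsilon k+\frac1M\Bigr).
\]
Since $\sE_sY^{(s)}=\lambda_{s,n}R_s$, inequality \eqref{eq:sizebias} now gives
\begin{equation}\label{eq:onejump}
\sE_s[Y^{(s)}Y^{-\eta}]\ge c\,\frac\epsilon k\min\{k/\epsilon,M\}^\eta\;Y_s(0)^\alpha\,\lambda_{s,n}^\alpha\Sigma_s^{-\eta}.
\end{equation}

\emph{Step 4: summation.} Under $P_a$ the variables $\lambda_t^{-\alpha/2}$ are independent with mean $r$. Hence
\[
\EE[\lambda_{s,n}^\alpha\Sigma_s^{-\eta}\mid\mathcal G_s]=\EE_a\Sigma_s^{-\eta}\ge(\EE_a\Sigma_s^{\alpha/2})^{-2\eta/\alpha}\ge(1-r)^{2\eta/\alpha}.
\]
We have $Y^\alpha=\sum_{s=1}^nY^{(s)}Y^{-\eta}$. Combining \eqref{eq:good} with \eqref{eq:onejump}, and summing over $s$ and $a$, gives
\[
\sum_{a\in\cH}\EE Y_n(a)^\alpha\ge c\,n\,\epsilon^\alpha\min\{k,M\epsilon\}^\eta\ge c\,\cE_2 .
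\]
By \eqref{eq:masses} and \eqref{eq:stage2}, $\Gamma_T^M(E)\ge c\cE_2-C\cE_1$. On the other hand, $\Gamma_T(E)=P(E)\le e^{-cT}$.
\end{proof}

\subsection{Small moves}
\begin{proposition}\label{prop:low3}
We have $\Err\ge c\min\{1,\cE_3\}-C\cE_1$.
\end{proposition}
\begin{proof}
There is nothing to prove if $\sigma=0$. Otherwise, decreasing $\sigma$ if necessary, we assume that $0<\cE_3\le1/2$. The prior is uniform on $\cH$. The kernel moves by $\sigma e_1$, stopping at the boundary of the cube, and makes no jumps. Proposition~\ref{prop:particles} gives $\tv{\Gamma_T^M-\tilde\Gamma}\le C\cE_1$, so it suffices to bound $D\coloneqq\tv{\tilde\Gamma-\Gamma_T}$ from below.

The first stage uses the design \emph{offset}. Since $T\sigma\le T^{-1/2}$, the drifting path $\vartheta_t=a+t\sigma e_1$ is at distance exactly $t\sigma$ from $\cH\cup\{0\}$. Thus, for every $a\in\cH$,
\[
\ell_{0,n}(a)=1,\qquad\ell_{0,n}(\vartheta)^\alpha=e^{v\zeta-v^2/2},\qquad
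v^2\coloneqq\alpha\Lambda^2\sigma^2\sum_{t=0}^{n-1}t^2\ge c\,\sigma^2T^3 .
\]
Here $\zeta$ is a linear function of $x_{1:n}$ that does not depend on $a$ and is standard normal under $P$. In the second stage, the policy \emph{reads} if $|\zeta|\ge u\coloneqq\sqrt{\eta\log k}$ and \emph{waits} otherwise.

Integrating the second stage out of $\gamma$ gives the factor $1$ if the policy waits. If it reads, the factor is a constant $g$, and $g\ge k\cdot k^{-\alpha}/2=k^\eta/2$ by \eqref{eq:tests}. For $T_0$ large enough, $gP(\zeta\ge u)\ge ck^{\eta/2}/u\ge1$. By symmetry,
\[
\Gamma_T(\zeta\ge u)=\Gamma_T(\zeta\le-u)\eqqcolon y\ge\tfrac13 .
\]
Under $\tilde\gamma$, the second stage also contributes the same constant factor on both events, while the first stage contributes $e^{v\zeta-v^2/2}$. Therefore
\[
y-D\le\tilde\Gamma(\zeta\le-u)\le e^{-2uv}\,\tilde\Gamma(\zeta\ge u)\le e^{-2uv}(y+D).
\]
This gives $D\ge y\tanh(uv)\ge c\min\{1,\cE_3\}$.
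\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $c_1$ be the smaller of the exponents in Propositions~\ref{prop:low1} and~\ref{prop:low2}, and put $\Err^+\coloneqq\Err+e^{-c_1T}$. If $\cE_1>1$, Proposition~\ref{prop:low1} gives $\Err^+\ge c$. If $\cE_1\le1$, it gives $\cE_1\le C\,\Err^+$, and Propositions~\ref{prop:low2} and~\ref{prop:low3} then give $\min\{1,\cE_i\}\le C\,\Err^+$ for $i=2,3$. In both cases $\min\{1,\cE\}\le C\,\Err^+$, which is the claim.
\end{proof}

\end{document}
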